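# Mixed-integer resource sharing among agents with random values: an arrival displaces polylogarithmically many incumbents on average

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider $m$ i.i.d. agents that share $p$ resources through a mixed-integer packing program. We ask how many of them receive a different allocation when one more agent arrives and the program is solved again exactly. Each agent has a bounded number of binary or continuous variables, constrained by a local 0/1 polytope. Its demands take values in $\{0,\dots,W\}$ and have an arbitrary distribution. Its values have a conditional density that varies slowly and decays exponentially, as happens with Laplace or logistic noise. For every positive budget, we prove that the expected number of displaced incumbents is $O(p^{3/2}\log^4(mW))$. For a range of the parameters, we construct populations for which it is $\Omega(p\log(mW))$. The upper bound extends to bounded real demands if the budget is slightly perturbed at random. The proof controls second differences of the optimal value by counting optimal solutions that differ in a single agent.

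## I. INTRODUCTION

Charging slots, cargo space and computing capacity are often assigned by solving one optimization program for all users. When a user joins, the program is solved again and some earlier assignments may be revoked. Their number measures how disruptive it is to keep an open system at its optimum.

Falsone, Margellos, Garatti and Prandini [1] studied random arrivals in linear programs with $p$ budget equalities and non-negative variables. Applying scenario theory [2] to the dual, they showed that the system saturates: once there are on the order of $(p+\log(1/\beta))/\varepsilon$ agents, a newcomer changes nothing with probability $1-\varepsilon$, at confidence $1-\beta$. Upper limits on the variables were added in [3], where the probability of a change is shown to be close to the fraction of active agents. If the budget serves a fixed fraction of the population, a fixed fraction of the arrivals therefore changes the solution, and saturation in this sense never occurs. Neither work bounds the size of the change. Neither covers integer decisions, which are present in the vehicle charging model [4] discussed in [1].

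Worst-case results suggest that the change can be large. Sensitivity and proximity bounds for integer programs [5], [6] are exponential in $p$ when expressed through the largest coefficient, and this is unavoidable [7]. Kumabe and Yoshida [8] showed that deleting a random item from an $m$-item knapsack can change $\Omega(m)$ decisions of the exact optimum on average. They obtained stability by passing to approximate solutions.

For random instances, the usual tool is the integrality gap. It is of order $\log^2m/m$ for fixed $p$, suitable budgets and particular column distributions [9], [10], which confines the optimum to a neighbourhood of the relaxed solution. In general the gap can be of order one [10], and reduced costs then leave about $\sqrt m$ decisions undetermined. Isolation results [11], [12] allow arbitrary constraints, but concern very small perturbations of the data.

We show that saturation does occur from the viewpoint of each incumbent. For packing constraints, a bounded number of variables per agent and sufficiently regular random values, an arrival displaces a given incumbent with probability $O(p^{3/2}\log^4(mW)/m)$. This is the $1/m$ rate of [1], up to logarithms. It holds for the exact mixed-integer optimum, every positive budget and every distribution of integer demands bounded by $W$. A lower bound shows that some logarithmic loss is necessary.

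An incumbent is displaced only if its value falls in an interval whose length is a mixed second difference of the optimal value. We bound second differences in a single direction by counting edges between optimal solutions, in the spirit of one-inclusion graphs [13]. A dyadic argument of Marchaud type [14] then gives the mixed differences. Both steps need a random budget whose law is almost invariant under shifts. We obtain one from the fixed budget by freezing some agents and using the entropy method for random walks [15].

Section II formulates the problem and Section III derives the required facts from duality. Section IV proves the upper bound, Section V proves the lower bound, and Section VI lists open questions.

## II. PROBLEM STATEMENT

Given a budget $b\in\mathbb R^p$ with positive entries, consider

$$\mathcal P_m:\quad \max_{\{x_i\in X_i\}_{i=1}^m}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to:}\quad \sum_{i=1}^m A_ix_i\le b. \tag{1}$$

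The agents $(c_i,A_i,X_i)$ are i.i.d. copies of $(c,A,X)$, with values $c\in\mathbb R^n$ and demands $A\in\{0,\dots,W\}^{p\times n}$, where $W\ge1$. The local set $X$ is a union of faces of a polytope $\operatorname{conv}V$, where $0\in V\subseteq\{0,1\}^n$ and $V\subseteq X$. This includes any binary set containing $0$, the box $[0,1]^n$, and boxes in which some variables are binary.

We call $\theta=(A,X)$ the *type* of the agent, and write $\mathbb P_\theta$, $\mathbb E_\theta$ for conditioning on it. The distribution of the type is arbitrary.

*Assumption 1:* Given $\theta$, the vector $c$ has a density $q_\theta$ such that, for some $\kappa\ge1$,

i) $q_\theta(c')\le\kappa\,q_\theta(c)$ whenever $\|c-c'\|\le1$;

ii) $q_\theta(sc)\le\kappa\,e^{-(s-1)\|c\|/\kappa}q_\theta(c)$ for all $c$ and all $s\ge1$. $\square$

For example, $c$ may be any bounded function of the type plus independent Laplace or logistic noise in each coordinate. Gaussian noise is treated in Remark 1.

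The optimal value is convex in $(c_1,\dots,c_m)$ and every maximizer is a subgradient. Convex functions are differentiable almost everywhere, so the maximizer $x^{(m)}$ is almost surely unique. Our object of study is the number of *displaced* incumbents,

$$N_m=\big|\{i\le m:\ x_i^{(m+1)}\ne x_i^{(m)}\}\big|,$$

where both programs have the same budget.

Some condition on the values is needed. Let $p=n=1$, $X=\{0,1\}$, $m$ even and $b=m^2/2$. With equal probability, let an agent be large (demand $m$, value uniform on $[3m,3m+1]$) or small (demand $1$, value uniform on $[1,2]$). With probability of order $m^{-1/2}$, the newcomer and exactly $m/2-1$ incumbents are large. All small agents are then evicted, so $\mathbb EN_m=\Omega(\sqrt m)$.

Throughout, $C$ denotes a constant that depends only on $n$ and $\kappa$ and may change between occurrences. With $L=p\log(mW)$, we will prove that

$$\mathbb EN_m\le C\big(L\log m+p\sqrt L\,\log^{7/2}m\big). \tag{2}$$

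Since $N_m\le m$, in proving (2) we may assume that $m\ge C_0\,p\sqrt L\log^{7/2}m$ for a sufficiently large constant $C_0$. Standard concentration and entropy inequalities are used as stated in [16].

## III. DUALITY RESULTS

### A. Reference prices

Let $\pi(r)=\max_{v\in V}r^\top v$. Let $\lambda^\circ$ minimize $\lambda^\top b+m\,\mathbb E\pi(c-A^\top\lambda)$ over $\lambda\ge0$; a minimizer exists because $b>0$. For each agent, define the reduced value and the *regret* of a decision by

$$r=c-A^\top\lambda^\circ,\qquad d(x)=\pi(r)-r^\top x\ge0 .$$

Let $x^\circ$ be the almost surely unique vertex with zero regret. First-order optimality of $\lambda^\circ$ gives

$$(\lambda-\lambda^\circ)^\top b\ge m\,\mathbb E\big[(\lambda-\lambda^\circ)^\top Ax^\circ\big]\quad\text{for all }\lambda\ge0. \tag{3}$$

An agent is *decided* if $d(v)\ge1$ for all $v\in V\setminus\{x^\circ\}$.

For each type we attach weights to the vertices and edges of $\operatorname{conv}V$. Set $w_v=\mathbb P_\theta\{d(v)\le1\}$. For an edge $e=(u,u')$, let $w_e$ be the largest number such that

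$$\mathbb P_\theta\big\{r^\top(u'-u)\in J,\ \ d(v)\ge1\text{ for all }v\in V\setminus\{u,u'\}\big\}\ge w_e|J| \tag{4}$$

for all intervals $J\subseteq[-1,1]$. Taking $J=[0,1]$ shows that $w_e\le\min\{w_u,w_{u'}\}$.

*Lemma 1:* Under Assumption 1, $q_\theta(c)\le Ce^{-\|c\|/C}$. Moreover, for every type and every $v\in V$:

a) $\mathbb P_\theta\{\text{decided},\ x^\circ=v\}\ge w_v/C$, and $w_0\ge1/C$;

b) $\mathbb P_\theta\{d(v)\le1,\ r^\top(v'-v)\in J\}\le Cw_v|J|$ for every vertex $v'\neq v$ and every interval $J$;

c) there is a simple edge path $\Gamma_v$ from $0$ to $v$ whose edges, and hence whose vertices, all have weight at least $w_v/C$. $\square$

*Proof:* By i), $q_\theta\le C$, and translating an event by a bounded vector changes its probability by at most a constant factor. Applying ii) at $c/2$ with $s=2$ gives the tail bound. Some ball of bounded radius therefore has probability at least $1/2$, and i) gives $q_\theta\ge1/C$ on the unit ball. Since $A^\top\lambda^\circ\ge0$, it follows that $w_0\ge\mathbb P_\theta\{c\le0\}\ge1/C$.

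Translation by $2(2v-\mathbf 1)$ maps $\{d(v)\le1\}$ into $\{\text{decided},\ x^\circ=v\}$. This proves a).

For b), choose a coordinate $k$ with $v_k\ne v_k'$ and add $s(2v_k-1)$ to $c_k$, where $s\in[0,1]$. This does not increase $d(v)$, and it decreases $r^\top(v'-v)$ by $s$. The probability in b) is thus at most $\kappa\,\mathbb P_\theta\{d(v)\le1,\ r^\top(v'-v)\in J-s\}$. Integrating over $s$ gives b).

For c), we first show that, for every constant $K$ and edge $e=(u,u')$,

$$\mathbb P_\theta\{d(u)\le K,\ d(u')\le K\}\le C_K\,w_e. \tag{5}$$

Choose $z$ with $z^\top u=z^\top u'\ge z^\top v'+1$ for all other vertices $v'$. There are finitely many 0/1 polytopes in $\mathbb R^n$, so we can take $\|z\|\le C$. Given $c$ in the event of (5), add $(2K+2)z$, and add $s\in[-K-1,K+1]$ to a fixed coordinate in which $u$ and $u'$ differ. The result lies in the event of (4) for a set of $s$ of measure $|J|$. Integrating over $s$ proves (5).

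Now let $S\subset V$ contain $v$ but not $0$. It suffices to find an edge leaving $S$ with weight at least $w_v/C$. Let $O$ be the open set of those $c$ for which all zero-regret vertices lie in $S$. Then $0\notin O$, and $\mathbb P_\theta(O)\ge w_v/C$ by a).

Let $O'$ consist of the points at distance more than $2\rho$ from the complement of $O$. The map $c\mapsto(1-\rho/\|c\|)c$ sends $O'$ injectively into $O$, with Jacobian at least $2^{1-n}$. By ii), it multiplies the density by at least $e^{\rho/\kappa}/\kappa$. Hence $\mathbb P_\theta(O')\le\mathbb P_\theta(O)/2$ for a large enough constant $\rho$.

Every $c\in O\setminus O'$ is within $2\rho$ of a boundary point of $O$. At that point the zero-regret face has vertices both in $S$ and outside $S$, so it contains an edge leaving $S$. At $c$, both ends of this edge have regret at most $2\rho\sqrt n$. A union bound over the edges, together with (5), concludes the proof. ∎

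### B. The duality gap

Every feasible point of $\mathcal P_m$ satisfies

$$\lambda^{\circ\top}b+\sum_i\pi_i(r_i)-\sum_ic_i^\top x_i=\sum_id_i(x_i)+\lambda^{\circ\top}\Big(b-\sum_iA_ix_i\Big). \tag{6}$$

Solving $\mathcal P_m$ thus amounts to minimizing the right-hand side. We use the same $\lambda^\circ$ for $\mathcal P_{m+1}$. As in [1], the next proof exploits the fact that a dual optimum is determined by at most $p$ agents.

*Proposition 1:* Under Assumption 1, there is $G=Cp\log^2m\ge p$ such that, with probability at least $1-C/m$, the minimum of (6) is less than $G$ for both $\mathcal P_m$ and $\mathcal P_{m+1}$. $\square$

*Proof:* Choose $M=C\log m\geq 1$ with $\mathbb E[(1+\|c\|_1)1\{\|c\|_1>M\}]\le m^{-2}$. Except with probability $2/m$, all $m+1$ agents have $\|c_i\|_1\le M$. Giving the newcomer the decision $0$ then adds at most $M$ to (6), so it suffices to treat $\mathcal P_m$.

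Relax each $X_i$ to $\operatorname{conv}V_i$. An extreme optimal point has at most $p$ agents outside $V_i$. Otherwise, $p+1$ agents could move in both directions within their faces while keeping the total consumption fixed. Setting these decisions to zero loses at most $pM$. By linear programming duality, the minimum of (6) is at most

$$pM+f(\lambda^\circ)-\min_{\lambda\ge0}f(\lambda),\qquad f(\lambda)=\lambda^\top b+\sum_{i=1}^m\pi_i(c_i-A_i^\top\lambda).$$

Fix $\lambda\ge0$ and put

$$z=A^\top(\lambda-\lambda^\circ),\qquad \xi=\pi(r)-\pi(r-z),\qquad B=z^\top x^\circ-\xi\ge0.$$

Both terms of $\xi$ lie in $[0,\|c\|_1]$, so $|\xi|\le\|c\|_1$. By (3),

$$f(\lambda^\circ)-f(\lambda)\le\sum_{i=1}^m(\xi_i-\mathbb E\xi)-m\,\mathbb EB. \tag{7}$$

Let $\phi(t)=\min\{t^2,|t|\}$. Orient an edge $e=(u,u')$ so that $t=z^\top(u'-u)\ge0$. On the event of (4) with $J=(0,\min\{t,1\}/2)$, we have $x^\circ=u'$ and $B\ge t/2$. Hence $\mathbb E_\theta B\ge w_e\phi(t)/4$. Summing along $\Gamma_v$ gives $w_v\phi(z^\top v)\le C\,\mathbb E_\theta B$, and therefore $\mathbb E\phi(z^\top x^\circ)\le C\,\mathbb EB$.

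The variable $\tilde\xi=\xi\,1\{\|c\|_1\le M\}$ satisfies $\tilde\xi^2\le2M(\phi(z^\top x^\circ)+B)$. Thus $\mathbb E\tilde\xi^2\le CM\,\mathbb EB$. For a sum over at most $m$ agents, Bernstein's inequality yields

$$\mathbb P\Big\{\sum_i(\tilde\xi_i-\mathbb E\tilde\xi)\ge m\,\mathbb EB+s\Big\}\le e^{-s/(CM)}. \tag{8}$$

The function $f$ is piecewise linear and non-negative on the orthant. Some minimizer is therefore the unique solution of $p$ equations of the form $\lambda_k=0$ or $(c_i-A_i^\top\lambda)^\top(v-v')=0$, with $v,v'\in\{0,1\}^n$. There are at most $(4^nm+p)^p$ such systems.

For each system, condition on the at most $p$ agents that it involves. If it has a unique solution $\lambda\ge0$, apply (8) to the other agents. The omitted agents and the truncation contribute at most $2pM+1$ to (7). A union bound with $s=CMp\log m$ concludes the proof. ∎

### C. A truncated program

Define $\Phi(s)=\min\{\lambda^{\circ\top}s,G\}$ if $s\ge0$, and $\Phi(s)=G$ otherwise. For a set $I$ of agents and a budget $y\in b+\mathbb Z^p$, consider

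$$\mathcal Q_I(y):\quad\min_{\{x_i\in X_i\}_{i\in I}}\ \sum_{i\in I}d_i(x_i)+\Phi\Big(y-\sum_{i\in I}A_ix_i\Big).$$

On the event of Proposition 1, the solutions of $\mathcal P_m$ and $\mathcal P_{m+1}$ are those of the corresponding truncated programs with $y=b$. We call agent $i$ *regular* in a solution if $x_i\in V_i$ and $d_i(x_i)<1$.

*Lemma 2:* Almost surely, every $\mathcal Q_I(y)$ has a unique solution. Its total regret is at most $G$, and at most $2G$ agents are irregular. $\square$

*Proof:* A solution exists because $\Phi$ is lower semicontinuous. Uniqueness follows as in Section II, since there are countably many pairs $(I,y)$. The choice $x_i=x_i^\circ$ costs at most $G$, which bounds the total regret. If more than $p$ agents were outside $V_i$, the two-sided move used in Proposition 1 would contradict uniqueness. Hence at most $G+p$ agents are irregular. ∎

## IV. THE NUMBER OF DISPLACED INCUMBENTS

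### A. Freezing part of the population

Renumber the $m+1$ agents so that agent 1 is the newcomer and agent 2 is a fixed incumbent. Let $\mathcal E$ be the event that agent 2 has different decisions in the truncated programs with budget $b$, with and without agent 1. By Proposition 1 and symmetry, $\mathbb EN_m\le m\,\mathbb P(\mathcal E)+C$.

Let $F$ consist of the last $\lfloor m/(10G)\rfloor$ agents, and let $F'\subseteq F$ be the decided ones. Put

$$I=\{3,\dots,m+1\}\setminus F',\qquad Y=b-\sum_{i\in F'}A_ix_i^\circ .$$

Let $\mathcal E'$ be the event that agent 2 has different decisions in $\mathcal Q_{I\cup\{2\}}(Y)$ and $\mathcal Q_{I\cup\{1,2\}}(Y)$.

Given $\mathcal E$, agents $3,\dots,m+1$ are exchangeable, and at most $4G$ of them are irregular in one of the two solutions. With conditional probability at least $1/2$, all agents of $F$ are therefore regular in both. The agents of $F'$ then use $x_i^\circ$ in both solutions, and fixing these decisions changes neither solution. Hence

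$$\mathbb EN_m\le2m\,\mathbb P(\mathcal E')+C. \tag{9}$$

By Lemma 1a) and a Chernoff bound, $|F'|\ge m/(CG)$ except with probability $1/m$. **Until the end of the proof of Theorem 1, we condition on such a set $F'$.** The budget $Y$ is then independent of all agents outside $F'$. Denote its law by $\nu$; its support has at most $(1+nmW)^p\le e^{CL}$ points.

The agents outside $F$ remain i.i.d. with their original law, and $I_0=I\setminus F$ has at least $m/2$ elements. By Lemma 2 and exchangeability, for $i\in S\subseteq\{1,2\}$ the solution of $\mathcal Q_{I\cup S}(Y)$ satisfies

$$\mathbb E\,d_i(x_i)+\mathbb P\{i\text{ is irregular}\}\le CG/m. \tag{10}$$

The consumptions $A_ix_i^\circ$, $i\in F'$, are i.i.d. with some law $\mu$. Let $k=\lceil16\log m\rceil$ and $t=\lfloor|F'|/k\rfloor$. Let $T$ be a sum of $t$ independent samples from $\mu$, and define $h(z)$ as the total variation distance between the laws of $T$ and $T+z$. The function $h$ is even and subadditive on $\mathbb Z^p$.

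*Lemma 3:* a) If $h(z)\le1/4$, then $\mathbb E\varphi(Y+z)\le2\,\mathbb E\varphi(Y)+m^{-2}$ for every function $\varphi$ with values in $[0,1]$.

b) Averaging over the type, $\mathbb E\sum_{v\in V}w_v\,h(Av)^2\le CGL\log m/m$. $\square$

*Proof:* a) Write $b-Y$ as a sum of $k$ independent copies $T_1,\dots,T_k$ of $T$ and an independent remainder. Let $\rho$ be the law of $T$. Independently mark each block $j$ with probability $\min\{1,\rho(T_j-z)/\rho(T_j)\}$.

A block is marked with overall probability $1-h(z)\ge3/4$. By Hoeffding's inequality, at least $k/2$ blocks are marked except with probability $e^{-k/8}\le m^{-2}$. Thus

$$\mathbb E\varphi(Y+z)\le m^{-2}+\frac2k\sum_{j=1}^k\mathbb E\big[1\{j\text{ marked}\}\,\varphi(Y+z)\big].$$

Restricted to the event that $j$ is marked, the law of $T_j-z$ is dominated by $\rho$. Each expectation in the sum is therefore at most $\mathbb E\varphi(Y)$.

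b) Let $T'=Z_0+\dots+Z_t$, with independent $Z_j\sim\mu$. By independence, the mutual informations between the $Z_j$ and $T'$ sum to at most the entropy of $T'$, which is at most $CL$. Let $\tau(a)$ be the total variation distance between $T+a$ and $T'$. Symmetry and Pinsker's inequality give

$$\sum_a\mu(a)\tau(a)^2\le CL/(t+1)\le CGL\log m/m.$$

By Lemma 1a), $\mu(a)\ge C^{-1}\,\mathbb E\sum_{v:Av=a}w_v$, and in particular $\mu(0)\ge1/C$. The claim follows from $h(a)\le\tau(a)+\tau(0)$. ∎

Part a) also applies to random functions $\varphi$ that are independent of $Y$.

### B. Second differences in one direction

Let $g(y)$ be the optimal value of $\mathcal Q_I(y)$. This random function is independent of $Y$ and of agents 1 and 2. Write $[s]=\max\{-1,\min\{s,1\}\}$. For a type $\theta$ and an oriented edge $e=(u,u')$, put

$$a=A(u'-u),\qquad\alpha_e(y)=[\,g(y-a)-g(y)\,].$$

An agent that joins $I$ at budget $y$ prefers $u'$ to $u$ exactly when $r^\top(u'-u)>g(y-Au')-g(y-Au)$. Thus $\alpha_e(y-Au)$ is the clipped price of this move. For the given type, define

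$$Q_e=\mathbb E\,\alpha_e(Y-Au)^2,\qquad U_e=1\{h(a)\le\tfrac14\}\ \mathbb E\big(\alpha_e(Y-Au-a)-\alpha_e(Y-Au)\big)_+ ,$$

where the expectations are over $g$ and $Y$.

*Proposition 2:* Under Assumption 1, summing over oriented edges and averaging over the type,

$$\mathbb E\sum_ew_eQ_e\le\frac{CG}m,\qquad\mathbb E\sum_ew_eU_e\le\frac{C(L+G)}m.\qquad\square$$

*Proof:* Let agent 1 have type $\theta$, and let $x(y)$ solve $\mathcal Q_{I\cup\{1\}}(y)$. Put $\alpha=\alpha_e(Y-Au)$, and consider the event of (4) with $J$ the open interval between $\alpha/2$ and $\alpha$. On this event agent 1 is either irregular in $x(Y)$, or takes the end of $e$ whose regret is at least $|\alpha|/2$. Hence

$$w_eQ_e/4\le\mathbb E_\theta\, d_1(x_1(Y))+\mathbb P_\theta\{1\text{ is irregular in }x(Y)\},$$

and (10) gives the first bound.

For the second bound, call $(y,i,e)$ a *pivot* if $e=(u,u')$ is an edge of agent $i$ and, with $a=A_i(u'-u)$, the solutions $x(y)$ and $x(y-a)$ differ only in agent $i$, which takes $u'$ in the first and $u$ in the second.

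Suppose that $h(a)\le1/4$, and consider the event of (4) for agent 1 with

$$J=\big(\alpha_e(Y-Au),\ \alpha_e(Y-Au-a)\big),$$

an interval that may be empty. If agent 1 is regular in both $x(Y)$ and $x(Y-a)$, it takes $u'$ in the first and $u$ in the second. In both cases the other agents are left with the budget $Y-Au'$, so their decisions agree by uniqueness. Thus $(Y,1,e)$ is a pivot. Applying Lemma 3a) to irregularity in $x(Y-a)$, we obtain

$$w_eU_e\le\mathbb P_\theta\{(Y,1,e)\text{ is a pivot}\}+3\,\mathbb P_\theta\{1\text{ is irregular in }x(Y)\}+m^{-2}. \tag{11}$$

Let $\mathcal B=\{y:\nu(y-a)<\nu(y)/4\}$. Lemma 3a) gives

$$\nu(\mathcal B)\le2\nu(\mathcal B-a)+m^{-2}\le\nu(\mathcal B)/2+m^{-2}.$$

The first probability in (11) is therefore at most

$$2m^{-2}+4\,\mathbb E_\theta\sum_y\min\{\nu(y),\nu(y-a)\}\,1\{(y,1,e)\text{ is a pivot}\}. \tag{12}$$

We claim that, for almost every realization of the agents,

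$$\sum_{\text{pivots }(y,i,e)}\min\{\nu(y),\nu(y-a)\}\le CL. \tag{13}$$

We use the entropy proof of the edge-isoperimetric inequality [16, Ch. 4]. Let $\Lambda$ be a finite set of budgets, and encode $y\in\Lambda$ by

$$\Big(y-\sum_iA_ix_i(y),\ \ x(y)\Big).$$

This code is injective. The codes of the two ends of a pivot differ only in $x_i$, because the unused budget is the same.

Take $y$ uniform on $\Lambda$. By the chain rule, the entropies of the $x_i$, each conditioned on the rest of the code, sum to at most $\log|\Lambda|$. If $(y,i,e)$ is a pivot with both ends in $\Lambda$, the conditional law of $x_i$ at $y$ is uniform on at least two values. The number of such pairs $(y,i)$ is thus at most $|\Lambda|\log_2|\Lambda|$, and each pair belongs to at most $2^n$ pivots.

Apply this to $\Lambda_s=\{y:\nu(y)>s\}$ and integrate over $s>0$. Since $\int_0^\infty|\Lambda_s|\,ds=1$ and $|\Lambda_s|\le e^{CL}$, we obtain (13).

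The agents in $I_0\cup\{1\}$ are exchangeable, so the expected contribution of agent 1 to (13) is at most $CL/m$. Together with (10)–(12), this concludes the proof. ∎

### C. Mixed second differences

The next lemma is a variant of Marchaud's dyadic argument [14] that tolerates clipping. Let $\Delta_1,\Delta_2$ be the forward differences on $\mathbb Z^2$.

*Lemma 4:* Let $\psi:\mathbb Z^2\to\mathbb R$ be random, let $\alpha=[\Delta_1\psi]$ and $\beta=[\Delta_2\psi]$, and let $R\ge1$ be a power of two. Suppose that at every point of $\{0,\dots,R\}^2$,

$$\mathbb E\alpha^2,\ \mathbb E\beta^2\le Q,\qquad\mathbb E|\Delta_1\alpha|,\ \mathbb E|\Delta_2\beta|\le U.$$

Then $\mathbb E\min\{|\Delta_1\Delta_2\psi(0,0)|,1\}\le C(U+Q)\log(2R)+2\sqrt Q/R$. $\square$

*Proof:* At a point of $\{0,\dots,R-1\}^2$, we have $\Delta_2\alpha=\Delta_1\beta=\Delta_1\Delta_2\psi$ unless one of the four clipped values involved equals $\pm1$. This has probability at most $4Q$, so $\mathbb E|\Delta_2\alpha-\Delta_1\beta|\le16Q$.

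Let $M_{k,l}$ and $M'_{k,l}$ be the averages of $\Delta_2\alpha$ and $\Delta_1\beta$ over $\{0,\dots,k-1\}\times\{0,\dots,l-1\}$. Telescoping in the second coordinate gives

$$M_{2k,k}-M_{k,k}=\frac1{2k^2}\sum_{i=0}^{k-1}\big(\alpha(i+k,k)-\alpha(i,k)-\alpha(i+k,0)+\alpha(i,0)\big).$$

Each summand is a signed sum of $2k$ values of $\Delta_1\alpha$. Hence $\mathbb E|M_{2k,k}-M_{k,k}|\le U$ for $2k\le R$. Telescoping in the first coordinate similarly gives $\mathbb E|M'_{2k,2k}-M'_{2k,k}|\le U$. It follows that

$$\mathbb E|M_{2k,2k}-M_{k,k}|\le2U+32Q.$$

A last telescoping gives $\mathbb E|M_{R,R}|\le2\sqrt Q/R$. Sum over $k=1,2,4,\dots,R/2$, and recall that $M_{1,1}=\Delta_1\Delta_2\psi(0,0)$ except with probability $4Q$. ∎

### D. Effect of an arrival

*Theorem 1:* Consider the packing program (1) under Assumption 1. For all $m\ge2$, every positive budget and every distribution of types with demands in $\{0,\dots,W\}$, the bound (2) holds. In particular,

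$$\mathbb EN_m\le C\,p^{3/2}\log^4(mW),$$

where $C$ depends only on $n$ and $\kappa$. $\square$

*Proof:* Let $\eta=(L\log m)^{-1/2}<1$. For $u\in V_1$ and $v\in V_2$, define

$$D(u,v)=g(Y-A_1u-A_2v)-g(Y-A_1u)-g(Y-A_2v)+g(Y).$$

*Step 1: reduction to second differences.* By (10) and Markov's inequality, the following holds outside an event of probability $CG/(\eta m)$. Agent 1 takes a vertex $u$ with $d_1(u)\le1$. Agent 2 takes vertices $v$ before the arrival and $v'$ after it, both with regret at most $\eta$.

On $\mathcal E'$ we have $v\ne v'$. Optimality of the two solutions gives

$$g(Y-A_1u-A_2v')-g(Y-A_1u-A_2v)\le r_2^\top(v'-v)\le g(Y-A_2v')-g(Y-A_2v).$$

Also $|r_2^\top(v'-v)|\le\eta$. Thus $r_2^\top(v'-v)$ lies in an interval of length at most $\min\{|D(u,v)|+|D(u,v')|,\,2\eta\}$. For fixed $u,v,v'$, this interval depends only on $g$, $Y$ and the two types.

Condition on these data. The event $\{d_1(u)\le1\}$ has probability $w_u$ and is independent of $c_2$. Apply Lemma 1b) to whichever of $v,v'$ has the smaller weight, and sum over $u,v,v'$. This gives

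$$\mathbb P(\mathcal E')\le\frac{CG}{\eta m}+C\,\mathbb E\sum_{u\in V_1,\,v\in V_2}w_uw_v\min\{|D(u,v)|,\eta\}. \tag{14}$$

*Step 2: a bound for fixed types and vertices.* Fix the two types and $u,v$, and put

$$H=\sum_{\text{vertices }u'\text{ of }\Gamma_u}h(A_1u')+\sum_{\text{vertices }v'\text{ of }\Gamma_v}h(A_2v').$$

We claim that, with $e$ running over the edges of both paths,

$$\mathbb E\min\{|D(u,v)|,\eta\}\le C\log m\Big(\eta H^2+\frac1{\eta m^2}+\sum_e\Big(U_e+\frac{Q_e}\eta\Big)\Big). \tag{15}$$

This is immediate if $H>1/32$. Otherwise, let $R$ be the largest power of two not exceeding $\min\{m,1/(32H)\}$, so that $1/R\le64H+2/m$. Let $\mathcal Z=\{z:h(z)\le1/8\}$. By subadditivity, Lemma 3a) compares expectations at $Y+z$ and $Y+z'$ for any $z,z'\in\mathcal Z$.

Let $e$ be an edge of either path, with resource increment $a$. Then $h(a)\le H$. The set $\mathcal Z$ contains the shift used to define $Q_e$ and $U_e$, as well as $-ja$ for $0\le j\le R$. Write $\delta_e(y)=\alpha_e(y-a)-\alpha_e(y)$. For all $z\in\mathcal Z$, Lemma 3a) gives

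$$\mathbb E\alpha_e(Y+z)^2\le\bar Q_e:=2Q_e+m^{-2},\qquad\mathbb E\,\delta_e(Y+z)_+\le2U_e+2m^{-2}. \tag{16}$$

Now $|\delta_e|=2(\delta_e)_+-\delta_e$, and the sum of $\delta_e(Y-ja)$ over $0\le j<R$ telescopes. Hence the average of $\mathbb E|\delta_e(Y-ja)|$ over these $j$ is at most $4U_e+4m^{-2}+2\bar Q_e^{1/2}/R$. One more use of Lemma 3a) yields

$$\mathbb E|\delta_e(Y+z)|\le C\big(U_e+m^{-2}+\bar Q_e^{1/2}/R\big)\quad\text{for all }z\in\mathcal Z. \tag{17}$$

Take an edge of $\Gamma_u$ that starts at $u'$ and has increment $a$, and an edge of $\Gamma_v$ that starts at $v'$ and has increment $a'$. Set

$$\psi(i,j)=g(Y-A_1u'-A_2v'-ia-ja').$$

For $0\le i,j\le R$, the shift of $Y$ has $h\le H+2RH\le1/8$. Lemma 4 therefore applies with the bounds (16) and (17).

The quantity $D(u,v)$ is the sum of $\Delta_1\Delta_2\psi(0,0)$ over the at most $4^n$ pairs of edges. Since $\min\{|\cdot|,1\}$ is subadditive and $\bar Q_e^{1/2}/R\le\bar Q_e/\eta+\eta/R^2$, claim (15) follows.

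*Step 3: averaging.* By Lemma 1c), $w_uw_v$ is at most $C$ times the weight of any edge or vertex of either path. Insert (15) into (14), and use Lemma 3b) and Proposition 2 to obtain

$$\mathbb P(\mathcal E')\le\frac{C\log m}m\Big(\eta\,GL\log m+L+\frac G\eta\Big)\le\frac{C\log m}m\Big(L+G\sqrt{L\log m}\Big).$$

Removing the conditioning on $F'$ adds at most $1/m$. Since $G=Cp\log^2m$, inequality (9) gives (2). ∎

*Remark 1:* Suppose that each $b_k$ is at least $m/\kappa$ times the largest possible entry in row $k$ of $A$. Assumption 1 can then be replaced by

$$\underline q(\|c\|)\le q_\theta(c)\le\kappa e^{-\|c\|/\kappa},$$

where $\underline q$ is positive and non-increasing, and $C$ now depends also on $\underline q$. This covers Gaussian noise. Indeed, comparison with $\lambda=0$ gives $\lambda^{\circ\top}b\le Cm$, so $A^\top\lambda^\circ$ is bounded. All the weights, and the probabilities in Lemma 1a), are then at least $1/C$, and $r^\top(v'-v)$ has a bounded density. Lemma 1 follows, and the rest of the proof uses nothing else about the densities.

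### E. Consequences

By symmetry, a given incumbent is displaced with probability $\mathbb EN_m/m$. Theorem 1 thus gives a counterpart of the capacity formula of [1]: under its hypotheses, this probability is at most $\varepsilon\in(0,1)$ as soon as

$$m\ge\frac{Cp^{3/2}}\varepsilon\log^4\frac{2pW}\varepsilon .$$

Summing over arrivals, an agent is reassigned at most $Cp^{3/2}\log^5(mW)$ times in expectation while the population grows to size $m$.

In vehicle charging over a fixed horizon, $X_i$ may contain the admissible on/off schedules of vehicle $i$ together with the empty schedule. If the values satisfy Assumption 1, an operator can then maintain the exact optimum and, on average, notify only polylogarithmically many vehicles per arrival.

Integrality of the demands can be traded for a small uncertainty in the budget, by a rounding argument in the manner of [11].

*Corollary 1:* Let $A$ have any distribution on $[0,1]^{p\times n}$, and let Assumption 1 hold. Let the budget be $b+s\mathbf 1$, where $s$ is independent of the agents and uniform on $[0,\sigma]$, with $0<\sigma\le1$. Then $\mathbb EN_m\le Cp^{3/2}\log^4(m/\sigma)$ for $m\ge2$. $\square$

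*Proof:* Round the demands up to multiples of $1/W$, where $W=\lceil m^5/\sigma\rceil$. Assumption 1 is preserved under mixtures of densities. After scaling, Theorem 1 therefore applies to the rounded programs for each $s$.

Consider either population, of size $m$ or $m+1$. Let $x$ and $\tilde x$ be the original and rounded solutions, let $\mathrm{opt}(s)$ be the original optimal value, and put $\epsilon=n(m+1)/W$. The point $\tilde x$ is feasible for the original program, and its value is at least $\mathrm{opt}(s-\epsilon)$ when $s\ge\epsilon$. By monotonicity,

$$\mathbb E\big[(\mathrm{opt}(s)-\mathrm{opt}(s-\epsilon))1\{s\ge\epsilon\}\big]\le Cm\epsilon/\sigma\le Cm^{-3}.$$

So $\tilde x$ is $\gamma$-optimal with $\gamma=m^{-2}$, except with probability $C/m$.

Fix one scalar value coefficient $t$, and let $\chi(t)\in[0,1]$ be the right derivative of the optimal value with respect to it. By convexity, the corresponding coordinate of any $\gamma$-optimal point lies in

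$$[\chi(t-8\gamma)-1/8,\ \chi(t+8\gamma)+1/8].$$

By Assumption 1i), the conditional density of $t$ given all other data is at most $\kappa$. Hence $\mathbb E[\chi(t+8\gamma)-\chi(t-8\gamma)]\le16\kappa\gamma$.

A union bound shows that, except with probability $C/m$, no coordinate of $x-\tilde x$ equals $\pm1$. The two solutions then agree on every agent that is at a vertex in both, that is, on all but $2p$ agents. The original and rounded values of $N_m$ thus differ by at most $4p$, except with probability $C/m$. ∎

## V. A LOWER BOUND

Up to a constant, $L$ is the number of bits needed to write down the total consumption. We show that an arrival can displace that many agents. In this section $C$ is an absolute constant.

*Theorem 2:* Let $m$ be sufficiently large, $p\ge2$, $W=2^\ell\ge m^{10}$ with $\ell$ an integer, and $p\ell\le m^{1/5}$. There are a positive budget and a demand distribution on $\{0,\dots,W\}^p$ such that, for $n=1$, $X=\{0,1\}$ and standard Laplace values independent of the demands,

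$$\mathbb EN_m\ge p\log(mW)/C.\qquad\square$$

*Proof:* Put $K=p\ell$, and let $\mathbf e_k$ be the unit vectors. Every demand vector $a$ will have entries summing to $W$. With probability $1/3$ each, $a$ is:

- the *filler* $W\mathbf e_p$;
- a uniformly chosen *digit* $W\mathbf e_p+2^j(\mathbf e_k-\mathbf e_p)$, where $k<p$ and $0\le j\le\ell$;
- *generic*, with its first $p-1$ entries independent and uniform on $\{0,\dots,\lfloor W/p\rfloor\}$.

Choose an integer vector $b$ within $W$ of $m\,\mathbb P\{c>1\}\,\mathbb Ea$ in each entry, with sum divisible by $W$. It is positive for large $m$. All events asserted in Steps 1 and 2 have probability $1-o(1)$ as $m\to\infty$, uniformly in $p$ and $\ell$.

*Step 1: dual prices.* Let $f$ be the dual function of the relaxation of $\mathcal P_m$, and let $\bar\lambda=\mathbf 1/W$. Then

$$f(\lambda)-f(\bar\lambda)=(\lambda-\bar\lambda)^\top\Big(b-\sum_ia_i1\{c_i>1\}\Big)+\sum_iB_i,$$

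where $B_i=(c_i-\lambda^\top a_i)_+-(c_i-\lambda^\top a_i)1\{c_i>1\}\ge0$. The vector in large parentheses has expected 1-norm at most $pW(\sqrt m+1)$, so its 1-norm is at most $Wm^{3/4}$.

On the boundary of the box $\|W\lambda-\mathbf 1\|_\infty\le1/2$, some $W\lambda_k$ equals $1/2$ or $3/2$. Agents with demand $W\mathbf e_k$ and value in $(3/4,1)$, respectively $(1,5/4)$, then have $B_i\ge1/4$. Each of these groups has at least $m/(CK)\ge m^{4/5}/C$ members. Thus $f>f(\bar\lambda)$ on the boundary, and by convexity every dual optimum $\hat\lambda$ lies in the box.

Put $\hat r_i=c_i-\hat\lambda^\top a_i$. Fix a grid of $(m+1)^p$ points in the box, with spacing $1/(mW)$. For the grid point $\tilde\lambda$ nearest to $\hat\lambda$, every demand satisfies $|(\tilde\lambda-\hat\lambda)^\top a|\le1/m$.

*Step 2: removing the slack.* As in [9], [10], we repair a rounded solution using agents with small reduced values. Round down a basic optimal solution of the relaxation to obtain $\hat x$. All constraints were tight because $\hat\lambda>0$, and the fractional columns are linearly independent. In particular, they include at most two digits for each $k$.

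The slack $\hat s$ of $\hat x$ therefore has sum at most $pW$, and $\hat s_k\le3W$ for $k<p$. Its sum is divisible by $W$. Let $z=\hat s$, or $z=\hat s-a$ for any generic $a$. Binary expansion writes $z$ as an integer combination of digits, with coefficients in $[-3,3]$, and of the filler, with a coefficient in $[-2K,2K]$.

Condition on the demands. Every digit occurs at least $m/(10K)$ times, and the filler at least $m/4$ times. For a fixed grid point $\lambda$ and a digit $a$, let $\zeta_a$ be the least $\zeta$ such that three agents with demand $a$ have $c_i-\lambda^\top a\in(1/m,\zeta]$, and three have it in $[-\zeta,-1/m)$.

These at most $2K$ variables are independent, and $\mathbb P\{\zeta_a>s\}\le Ce^{-sm/(CK)}$ for $s\le1$. Apply a Chernoff bound to the variables $\min\{\zeta_a,1\}$. Since $K^2/m=o(1)$, it gives $\sum_a\zeta_a\le CK^2/m$ except with probability $2^{-K}$. Similarly, except with probability $2^{-K}$, there are $2K$ fillers on each side of their price, at distance more than $1/m$ and at most $CK/m$. Since $(m+1)^p\le2^{K/5}$, these properties hold at all grid points.

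Using $\tilde\lambda$, we can therefore change the consumption of $\hat x$ by exactly $z$, switching agents whose $|\hat r_i|$ sum to at most $\gamma=CK^2/m<1/2$.

*Step 3: both optima use the whole budget.* Suppose that the newcomer is generic and has value at least $2$, which happens with constant probability. Then $\hat r_{m+1}\ge1/2$; put $\hat x_{m+1}=1$. As in (6), both programs minimize

$$\sum_{i:\,x_i\ne\hat x_i}|\hat r_i|+\hat\lambda^\top\Big(b-\sum_ia_ix_i\Big).$$

By Step 2, both minima are at most $\gamma$. A non-zero slack has sum at least $W$ and so costs at least $1/2$. Rejecting the newcomer also costs at least $1/2$. Hence both optima have zero slack, and the newcomer is served. The set $S$ of displaced incumbents satisfies

$$a_{m+1}=\sum_{i\in S}\pm a_i,\qquad\sum_{i\in S}|\hat r_i|\le2\gamma. \tag{18}$$

*Step 4: counting.* If $|S|\le K$, then (18) gives $\sum_{i\in S}|c_i-\tilde\lambda^\top a_i|\le3\gamma$. For a fixed grid point and a fixed set of size $j$, this has probability at most $(3\gamma)^j/j!$. The expected number of signed sums in (18) that are available with $|S|\le\epsilon K$ is thus at most

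$$(m+1)^p\sum_{j\le\epsilon K}\frac{(6m\gamma)^j}{(j!)^2}\le2^{K/5}(C/\epsilon)^{2\epsilon K}\le2^{0.3K}$$

for a small absolute constant $\epsilon>0$.

This list of sums depends only on the incumbents. A generic demand is uniform on at least $(W/p)^{p-1}\ge2^{0.45K}$ vectors, so it belongs to the list with probability $o(1)$. Therefore $N_m>\epsilon K$ with probability bounded away from zero. Since $W\ge m^{10}$, this concludes the proof. ∎

For parameters as in Theorem 2 with $\log W\ge p\log^5m$, the first term of (2) dominates. In that range, the two theorems determine the worst case of $\mathbb EN_m$ within a factor $O(\log m)$.

## VI. CONCLUDING REMARKS

In mixed-integer packing programs with regular random values, an arrival displaces only polylogarithmically many incumbents in expectation, whatever the budget and the distribution of the bounded integer demands. A logarithmic number can be forced.

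For $W$ polynomial in $m$, our bounds still differ by a factor $\sqrt p\,\log^3m$, and it is open whether $p\log(mW)$ is the true order. Our constant grows at least exponentially with the number $n$ of variables per agent. The analysis does not cover the budget equalities of [1], demands of both signs, or values with bounded support.
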